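\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\w{{\bf w}}\def\h{{\bf h}}
\def\vv{{\bf v}}\def\p{{\bf p}}\def\rr{{\bf r}}\def\e{{\bf e}}\def\1{{\bf 1}}
\def\R{\mathbb{R}}\def\cB{\mathcal{B}}\def\cU{\mathcal{U}}\def\cE{\mathcal{E}}
\def\htheta{\hat\theta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal convex recovery of block-sparse positive vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We study under-determined Gaussian linear systems whose solutions are block-sparse and nonnegative. Stojnic \cite{Sto13} determined the weak threshold of sign-constrained $\ell_2/\ell_1$-optimization for such systems. The Euclidean block norm is natural when a block can point in any direction, but the sign constraint destroys that symmetry. We therefore ask which convex objective is best. The comparison runs over all convex, and even all quasi-convex, functions chosen in advance, with no separability or symmetry assumed. For the recovery of one fixed vector we show that $\ell_2/\ell_1$ is minimax optimal at every block length $d$. For the simultaneous recovery of all vectors with long blocks it is suboptimal at every sparsity. We find the optimal strong threshold for $d\to\infty$ explicitly. It is attained, up to $O(d^{-1/2})$, by a linear program whose block norm is a sorted $\ell_1$ norm. When at least half of the blocks are nonzero, all weights of this norm are equal. In that range the optimal objective is the plain $\ell_1$ norm, which ignores the blocks altogether.

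\vspace*{0.25in}\noindent{\bf Index Terms: Compressed sensing; block-sparse positive vectors; strong thresholds; optimal convex penalties; sorted $\ell_1$ norm.}

\section{Introduction}
\label{sec:intro}

The basic problem of compressed sensing \cite{CRT,Don06} is to find a vector $\tilde\x\in\R^N$ with $K$ nonzero entries from the data
\begin{equation}
\y=A\tilde\x, \label{eq:system}
\end{equation}
where $A$ is an $M\times N$ matrix and $M<N$. We work in the linear regime: $M=\alpha N$ and $K=\beta N$ with constants $\alpha,\beta\in(0,1)$, and $N$ grows through values for which all dimensions are integers. The entries of $A$ are always i.i.d.\ standard normal. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-c_0N}$ for some $c_0>0$ and all large $N$. An optimization problem \emph{recovers} $\tilde\x$ if $\tilde\x$ is its only solution.

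If $\tilde\x$ is known to be nonnegative, the standard method is the linear program
\begin{equation}
\min\ \|\x\|_1\quad\mbox{subject to}\quad A\x=\y,\ \x\geq0. \label{eq:l1}
\end{equation}
Its performance is known exactly. Here and below $g$ is a standard normal variable and $t_\pm=\max(\pm t,0)$.

\begin{theorem}[\cite{DT05,Sto09a}; threshold of (\ref{eq:l1})]
\label{thm:l1}
Let $\tilde\x\geq0$ be fixed and have exactly $\beta N$ nonzero entries. Put
\[
\alpha_1(\beta)=\min_{\theta\geq0}\ \big\{\beta(1+\theta^2)+(1-\beta)E(g-\theta)_+^2\big\}.
\]
Then w.o.p.\ (\ref{eq:l1}) recovers $\tilde\x$ if $\alpha>\alpha_1(\beta)$, and w.o.p.\ it fails to do so if $\alpha<\alpha_1(\beta)$.
\end{theorem}
\begin{proof}
The threshold is due to Donoho and Tanner \cite{DT05}. For the form given here see \cite{Sto09a,ALMT}.
\end{proof}

When the nonzero entries also come in blocks, one changes the objective in (\ref{eq:l1}) to exploit this. Our subject is how much any such change can gain. Section \ref{sec:block} introduces the model, poses the question and describes the answer. Section \ref{sec:strong} contains the main results, which concern strong thresholds. Section \ref{sec:weak} treats weak thresholds, and Section \ref{sec:conc} concludes.

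\section{Block-sparse positive vectors}
\label{sec:block}

Let $N=nd$ and $k=\beta n$. We split $\x\in\R^N$ into $n$ consecutive blocks $X_1,\dots,X_n\in\R^d$, and the blocks of $\w,\h,\z$ are likewise $W_i,H_i,Z_i$. A vector is \emph{positive $k$-block-sparse} if it is nonnegative and has at most $k$ nonzero blocks. We write $\Sigma$ for the set of these vectors.

Block-sparse vectors of arbitrary signs are usually recovered by minimizing the sum of the Euclidean norms of the blocks \cite{SPH,Sto09b}. For $\Sigma$, Stojnic \cite{Sto13} kept this objective and added the sign constraint:
\begin{equation}
\min\ \sum_{i=1}^n\|X_i\|_2\quad\mbox{subject to}\quad A\x=\y,\ \x\geq0. \label{eq:l2l1}
\end{equation}
Two thresholds are attached to such a program. Above the \emph{weak} threshold each fixed $\tilde\x\in\Sigma$ is recovered w.o.p. Above the \emph{strong} threshold, w.o.p.\ the same matrix $A$ serves for all $\tilde\x\in\Sigma$. We express both as values of $\alpha$ for a given $\beta$, so lower is better.

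\begin{theorem}[\cite{Sto13}; weak threshold of (\ref{eq:l2l1})]
\label{thm:sto}
Let $H\in\R^d$ be standard normal, $\chi=\|H_+\|_2$, and
\begin{equation}
\alpha_w(\beta,d)=\frac1d\min_{\tau\geq0}\ \big\{\beta(d+\tau^2)+(1-\beta)E(\chi-\tau)_+^2\big\}. \label{eq:alphaw}
\end{equation}
The weak threshold of (\ref{eq:l2l1}) equals $\alpha_w(\beta,d)$. It tends to $\beta(3-\beta)/2$ as $d\to\infty$.
\end{theorem}
\begin{proof}
See Theorem 5 and Corollary 1 of \cite{Sto13}. The parameter $\htheta_w$ used there is $\beta+(1-\beta)P(\chi>\tau)$, and its defining equation is the stationarity condition in (\ref{eq:alphaw}).
\end{proof}

Without signs, the model is invariant under rotations of each block, which singles out the Euclidean norm. The set $\Sigma$ has no such invariance. It is then natural to ask: \emph{is the objective in (\ref{eq:l2l1}) still the right one, and if not, which is?}

We allow very general competitors. A \emph{penalty} is a Borel function $f:\R_+^N\to\R$ with convex sublevel sets. It may depend on $n,d,k,M$, but not on $A$ or $\y$. Convex functions that take the value $+\infty$ are covered by passing to $\arctan f$. We consider
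\begin{equation}
\min\ f(\x)\quad\mbox{subject to}\quad A\x=\y,\ \x\geq0, \label{eq:gen}
\end{equation}
and say that $f$ recovers $\tilde\x$ when (\ref{eq:gen}) does. To describe the answer, put
\begin{equation}
c=(1-2\beta)_+,\qquad u_\theta(t)=\max(\theta,ct),\qquad a_\theta(t)=t+u_\theta(t),\qquad b_\theta(t)=(t-u_\theta(t))_+, \label{eq:uab}
\end{equation}
\begin{equation}
\Psi(\theta)=\beta Ea_\theta(g)^2+(1-\beta)Eb_\theta(g)^2,\qquad \alpha_s(\beta)=\min_{\theta\geq0}\Psi(\theta). \label{eq:alphas}
\end{equation}
We prove the following.
\begin{enumerate}
\item No penalty has a strong threshold below $\alpha_s(\beta)$, whatever $d$ is (Theorem \ref{thm:barrier}). An explicit blockwise sorted $\ell_1$ norm attains $\alpha_s(\beta)+O(d^{-1/2})$ (Theorem \ref{thm:sorted}).
\item The strong threshold of (\ref{eq:l2l1}) tends to $\Psi(0)$ as $d\to\infty$, and $\Psi(0)>\alpha_s(\beta)$ for every $\beta$. For $\beta\geq1/2$ one has $\alpha_s=\alpha_1$, and (\ref{eq:l1}) is optimal in this limit (Corollary \ref{cor:limit}).
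\item No penalty has a weak threshold below $\alpha_w(\beta,d)$, whatever $d$ is (Theorem \ref{thm:weak}).
\end{enumerate}

Two earlier works on optimal penalties are closest to ours. Traonmilin, Gribonval and Vaiter \cite{TGV} formulated the search for the best convex regularizer for uniform recovery of a given model. They used sublevel sets to reduce it to atomic norms, and proved that the $\ell_1$ and nuclear norms are optimal for criteria based on restricted isometry constants. Our criterion is the Gaussian threshold itself. Celentano and Montanari \cite{CM} proved lower bounds for Gaussian designs that hold for a broad class of permutation-invariant convex penalties. Their signal is independent of the matrix, whereas a sharp bound on a strong threshold needs a signal built from the matrix.

For (\ref{eq:l2l1}) itself, Heuer, Matter, Pfetsch and Theobald \cite{HMPT} gave a deterministic null-space characterization of uniform recovery. Sorted $\ell_1$ norms come from \cite{SLOPE,ZF}. Gaussian quantile weights appear in \cite{SLOPE}, and Hu and Lu \cite{HL} optimized the weights for regression with a known prior. We know of no earlier determination of the optimal penalty for $\Sigma$.

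\section{Performance analysis of (\ref{eq:gen}) -- strong threshold}
\label{sec:strong}

We first fix notation. The vectors $H\in\R^d$ and $\h\in\R^N$ are standard normal, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors entrywise, $\circ$ is the entrywise product, and $Ea$ means $Ea(g)$. A \emph{support} is a set $S$ of $k$ blocks. We identify it with its $kd$ coordinates and write $\1_S$ for its indicator vector.

\begin{theorem}[\cite{Gor88}; escape through a mesh, in the form of \cite{CRPW}]
\label{thm:gordon}
Let $\cB$ be a closed set of unit vectors in $\R^N$ with width $\omega(\cB)=E\sup_{\vv\in\cB}\ip{\h}{\vv}$. If $\omega(\cB)<\sqrt{r-1}$, then a uniformly random subspace of codimension $r$ meets $\cB$ with probability at most $\exp(-(\sqrt{r-1}-\omega(\cB))^2/2)$.
\end{theorem}

We apply this theorem to $\ker A$, where $r=\alpha N$, and to the row space of $A$, where $r=(1-\alpha)N$. We also use three standard facts.
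\begin{itemize}
\item Gaussian concentration: if $F$ is $\ell$-Lipschitz, then $P(\pm(F(\h)-EF(\h))\geq t)\leq e^{-t^2/2\ell^2}$ for $t\geq0$.
\item W.o.p.\ all $M$ singular values of $A$ lie between $(1-\sqrt\alpha)\sqrt N/2$ and $3\sqrt N$.
\item Let $H_{(1)}\geq\dots\geq H_{(d)}$ be the sorted entries of $H$, and call $\bar g_j=EH_{(j)}$ the \emph{normal scores} of size $d$. Then
\begin{equation}
\sigma_d^2:=\frac1d\sum_{j=1}^d\Var H_{(j)}=O\Big(\frac{\log\log d}{d}\Big). \label{eq:sigmad}
\end{equation}
Indeed, $\sigma_d^2$ is at most the expected squared $W_2$ distance between the empirical law of $H$ and the normal law, which has this order \cite{BL}.
\end{itemize}

\subsection{Explicit characterization of $\alpha_s$}
\label{sec:explicit}

Put $\rho=(1-\beta)/\beta$. To a pair of Lipschitz functions $a,b:\R\to\R$ we attach the numbers
\begin{equation}
m_1=\beta Ea'+(1-\beta)Eb',\quad m_2=\beta Ea^2+(1-\beta)Eb^2,\quad m_3=\beta E(a')^2+(1-\beta)E(b')^2. \label{eq:m}
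\end{equation}
If $ct>\theta\geq0$, then $a_\theta(t)=2(1-\beta)t$ and $b_\theta(t)=2\beta t$. Hence
\begin{equation}
a_\theta(t)=\rho b_\theta(t)\quad\mbox{whenever}\quad u_\theta(t)\neq\theta. \label{eq:prop}
\end{equation}
It follows that $\Psi'(\theta)=2\beta E(a_\theta-\rho b_\theta)$. This derivative is continuous and increases strictly to $+\infty$. At $\theta=0$ it equals $2(c-1+\beta)/\sqrt{2\pi}<0$. So $\Psi$ has a unique minimizer $\htheta$, which is positive and is determined by $Ea_{\htheta}=\rho Eb_{\htheta}$, that is, by
\begin{equation}
\beta\htheta=(1-\beta)E(g-\htheta)_+-E(cg-\htheta)_+. \label{eq:theta}
\end{equation}
For the pair $(a_\theta,b_\theta)$, Gaussian integration by parts and (\ref{eq:prop}) give
\[
m_2-m_1=\beta E[u_\theta(a_\theta-\rho b_\theta)]=\theta\Psi'(\theta)/2 .
\]
Since $a_\theta'=1+c1_{\{ct>\theta\}}$ and $b_\theta'=1_{\{t>\theta\}}-c1_{\{ct>\theta\}}$, we also have
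\[
m_3-m_1=c\big(\beta(1+c)-(1-\beta)(1-c)\big)P(cg>\theta)=0.
\]
Therefore
\begin{equation}
m_1=m_2=m_3=\Psi(\theta)\qquad\mbox{for }\theta\in\{0,\htheta\}. \label{eq:mequal}
\end{equation}
Evaluating $m_1$ at these two points yields
\begin{equation}
\boxed{\ \alpha_s(\beta)=\beta+(1-\beta)P(g>\htheta)-c^2P(cg>\htheta)\ <\ \Psi(0)=\frac{1+\beta-c^2}{2}.\ } \label{eq:closed}
\end{equation}

We will need one more property:
\begin{equation}
a_{\htheta}-\rho b_{\htheta}\ \mbox{ has mean zero, is $\leq0$ on $(-\infty,-\htheta]$, and is $\geq0$ on $[-\htheta,\infty)$.} \label{eq:cross}
\end{equation}
Indeed, this function equals $t+\htheta$ for $t\leq\htheta$. If $c>0$, it is affine on $[\htheta,\htheta/c]$ and zero from $\htheta/c$ on. If $c=0$, then $\rho\leq1$ and it is nondecreasing.

\subsection{A penalty that attains $\alpha_s$}
\label{sec:upper}

The width estimate below follows the duality method of \cite{Sto09a,Sto09b}. Let $\cU\subset\R^d$ be compact, let $\phi(X)=\max_{U\in\cU}\ip UX$, and let $f(\x)=\sum_i\phi(X_i)$. Suppose that $f$ does not recover some $\x\in\Sigma$ which vanishes outside a support $S$. Then there is a nonzero $\w\in\ker A$ with $\x+\w\geq0$ and $f(\x+\w)\leq f(\x)$. Since $\phi(X+W)-\phi(X)\geq\min_{U\in\cU}\ip UW$, the kernel meets
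\[
\cB_S=\Big\{\w:\ \|\w\|=1,\ \ W_i\geq0\mbox{ for }i\notin S,\ \ \sum_{i\in S}\min_{U\in\cU}\ip U{W_i}+\sum_{i\notin S}\phi(W_i)\leq0\Big\}.
\]
Given $\w\in\cB_S$, let $U_i$ attain the minimum for $i\in S$, and let $U_i\in\cU$ be arbitrary for $i\notin S$. Then
\[
\ip\h\w\leq\sum_i\ip{H_i-U_i}{W_i}\leq\Big(\sum_{i\in S}\|H_i-U_i\|^2+\sum_{i\notin S}\|(H_i-U_i)_+\|^2\Big)^{1/2}.
\]
By Jensen's inequality and the symmetry of $H$, we get $\omega(\cB_S)\leq\sqrt{N\Delta(\cU)}$, where
\[
\Delta(\cU)=\frac1d\Big(\beta E\max_{U\in\cU}\|H+U\|^2+(1-\beta)E\min_{U\in\cU}\|(H-U)_+\|^2\Big).
\]
There are at most $2^n$ supports. By Theorem \ref{thm:gordon}, w.o.p.\ $f$ recovers all of $\Sigma$ provided that
\begin{equation}
\sqrt\alpha>\sqrt{\Delta(\cU)}+\sqrt{(2\log2)/d}. \label{eq:suff}
\end{equation}

Now let $\cU$ consist of all permutations of the vector with entries $\lambda_j=u_{\htheta}(\bar g_j)$. By the rearrangement inequality, the maximum in $\Delta(\cU)$ is attained when $U$ is ordered like $H$. We use the same $U$ to bound the minimum. With the help of $(s+t)_+^2\leq s_+^2+2s_+t+t^2$ we find
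\[
E(H_{(j)}+\lambda_j)^2=a_{\htheta}(\bar g_j)^2+\Var H_{(j)},\qquad E(H_{(j)}-\lambda_j)_+^2\leq b_{\htheta}(\bar g_j)^2+\Var H_{(j)}.
\]
The function $F=\beta a_{\htheta}^2+(1-\beta)b_{\htheta}^2$ is convex, because (\ref{eq:prop}) shows that $F'=2\beta a_{\htheta}+2(1-\beta)b_{\htheta}$, which is increasing. Thus
\[
\Delta(\cU)\leq\frac1d\sum_jF(\bar g_j)+\sigma_d^2\leq\frac1d\sum_jEF(H_{(j)})+\sigma_d^2=\alpha_s(\beta)+\sigma_d^2 .
\]
We have arrived at the following result.

\begin{theorem}[Strong threshold; attainability]
\label{thm:sorted}
Let $\htheta$ solve (\ref{eq:theta}), let $X_{i,(1)}\geq\dots\geq X_{i,(d)}$ be the sorted entries of $X_i$, and put
\begin{equation}
f_*(\x)=\sum_{i=1}^n\sum_{j=1}^d\max\big(\htheta,\,(1-2\beta)_+\,\bar g_j\big)\,X_{i,(j)}. \label{eq:fstar}
\end{equation}
Then w.o.p.\ $f_*$ recovers every vector of $\Sigma$ as soon as
\[
\alpha>\Big(\sqrt{\alpha_s(\beta)+\sigma_d^2}+\sqrt{(2\log2)/d}\Big)^2=\alpha_s(\beta)+O(d^{-1/2}).
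\]
\end{theorem}
\begin{proof}
Insert the bound on $\Delta(\cU)$ into (\ref{eq:suff}) and use (\ref{eq:sigmad}).
\end{proof}

The weights in (\ref{eq:fstar}) are positive and nonincreasing in $j$. So $f_*$ is a nonnegative combination of sums of largest entries, and (\ref{eq:gen}) becomes a linear program of polynomial size.

\subsection{No penalty goes below $\alpha_s$}
\label{sec:lower}

The plan is as follows. We construct a vector $\w$ that is almost in $\ker A$, and a vector $\x\in\Sigma$ adapted to it. Both depend on $A$, yet $\x$ has exactly a prescribed product law. The construction makes $\x+\w$ an average of random vectors with the same block law on various supports. If $\x$ sits on the support where $f$ is typically largest, then $\x+\w$ should be no more expensive than $\x$. Since $f$ has no regularity that we can quantify, the main work is to absorb the error in ``almost''.

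\subsubsection{Approximate null vectors with a prescribed law}

\begin{lemma}
\label{lem:null}
Let $a,b$ be nondecreasing Lipschitz functions with $Ea,Eb>0$. Assume that $m_3\leq m_2$ and $\alpha<m_1^2/m_2$. For a support $S$ put
\[
\w(\h)=-\1_S\circ a(\h)+\1_{S^c}\circ b(\h).
\]
For every $\delta>0$, the matrix $A$ can be coupled with a standard normal vector $\h$ so that w.o.p.
\[
\dist(\w(\h),\ker A)\leq\delta\sqrt N .
\]
The constants implicit in ``w.o.p.'' depend only on $a,b,\alpha,\beta,\delta$.
\end{lemma}

\begin{proof}
The blocks play no role here; only the number $\beta N$ of coordinates in $S$ matters. After changing the signs of the columns in $S$, we may replace $\w$ by $\eta(\h)=\1_S\circ a(\h)+\1_{S^c}\circ b(\h)$. After multiplying $a$ and $b$ by $m_1/m_2$, we may assume that $m_1=m_2=:\alpha_0>\alpha$.

Append independent standard normal rows to $A$ until there are $M_0=\lfloor\alpha_0N\rfloor$ rows, divide by $\sqrt{M_0}$, and call the result $A_0$. Starting from $\w^0=\sqrt{\alpha_0}\,\1$ and $\rr^{-1}=0$, run the approximate message passing iteration \cite{DMM,BM}
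\[
\rr^t=A_0\w^t+\rr^{t-1},\qquad \h^{t+1}=\w^t-A_0^T\rr^t,\qquad \w^{t+1}=\eta(\h^{t+1}).
\]
This is the iteration of \cite[Theorem 1 and Corollary 2]{BMN}, with $g_t=-\mathrm{id}$, constant $e_0$, and $e_t=\eta$ for $t\geq1$. All its state evolution variances equal $m_2/\alpha_0=1$, and its Onsager coefficients are $-1$ and, in the limit, $m_1/\alpha_0=1$. The cited results state the following for each fixed $t\geq1$, in the sense of convergence in probability of $O(N^{-1/2})$-Lipschitz test functions. The vector $\h^t$ behaves like a standard normal vector. The pair $(\rr^{t-1},\rr^t)$ behaves like a pair of standard normal vectors with entrywise correlation $q_t$. Here $q_1=(\beta Ea+(1-\beta)Eb)/\sqrt{\alpha_0}\in(0,1]$ and
\[
q_{t+1}=\Gamma(q_t),\qquad \Gamma(q)=\frac{\beta E[a(g)a(g')]+(1-\beta)E[b(g)b(g')]}{\alpha_0},
\]
where $(g,g')$ is a standard normal pair with correlation $q$.

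We treat this recursion as Bolthausen \cite{Bol} does for the TAP equations. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients. Moreover $\Gamma(0)>0$, $\Gamma(1)=1$ and $\Gamma'(1)=m_3/m_2\leq1$. Hence $\Gamma(q)>q$ on $[0,1)$, and $q_t\to1$. On the other hand $A_0\eta(\h^t)=\rr^t-\rr^{t-1}$, so
\begin{equation}
\|A\eta(\h^t)\|\leq\big(\alpha_0\sqrt{2(1-q_t)}+o_P(1)\big)N. \label{eq:amp}
\end{equation}

It remains to make the probability overwhelming and the law exact. Let $\Pi$ be the group of coordinate permutations that preserve $S$. Put
\[
d_\Pi(\z,\z')=\min_{\pi\in\Pi}\|\pi\z-\z'\|,\qquad \Phi(A,\z)=\min_{\pi\in\Pi}\|A\eta(\pi\z)\|.
\]
If $\ell$ is the Lipschitz constant of $\eta$, then
\begin{equation}
|\Phi(A,\z)-\Phi(A,\z')|\leq\ell\,\|A\|_{op}\,d_\Pi(\z,\z'). \label{eq:philip}
\end{equation}
Let $\bar\h$ list the normal scores of size $\beta N$ on $S$ and those of size $(1-\beta)N$ on $S^c$. Let $\tilde\h$ be standard normal and independent of $A$. By (\ref{eq:sigmad}) we have $Ed_\Pi(\tilde\h,\bar\h)=o(\sqrt N)$, and state evolution then gives $d_\Pi(\h^t,\bar\h)=o_P(\sqrt N)$. Since $t$ is arbitrary, (\ref{eq:amp}) and (\ref{eq:philip}) show that $\Phi(A,\bar\h)=o_P(N)$.

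The function $\Phi(\cdot,\bar\h)$ is $O(\sqrt N)$-Lipschitz and $d_\Pi(\cdot,\bar\h)$ is $1$-Lipschitz. By concentration, for every $\epsilon>0$, w.o.p.\ $\Phi(A,\bar\h)\leq\epsilon N$ and $d_\Pi(\tilde\h,\bar\h)\leq\epsilon\sqrt N$. By (\ref{eq:philip}), w.o.p.\ $\Phi(A,\tilde\h)\leq(1+3\ell)\epsilon N$.

Choose $\pi$ uniformly among the minimizers in $\Phi(A,\tilde\h)$, and set $\h=\pi\tilde\h$. The map $\eta$ commutes with $\Pi$, and the law of $A$ is invariant under column permutations. So, given $\tilde\h$, the permutation $\pi$ is uniform on $\Pi$, and $\h$ is exactly standard normal. Finally $\dist(\eta(\h),\ker A)\leq\Phi(A,\tilde\h)/\sigma_{\min}(A)$, and it suffices to take $\epsilon$ small.
\end{proof}

\subsubsection{Choosing a support and a sublevel set}

The next lemma is the only place where the penalty enters. Given a law $\nu$ on $\R_+^d$ and a set $T$ of blocks, let $\x^{(T)}$ have independent blocks of law $\nu$ on $T$ and zero blocks elsewhere.

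\begin{lemma}
\label{lem:level}
Let $f$ be a penalty, let $\nu$ have a density, and let $0<q<1$. There are a support $S$, a convex set $C$ and a Borel set $\cE$, none depending on $A$, with the following properties.
\begin{enumerate}
\item $P(\x^{(T)}\in C)\geq q$ for every support $T$, and $P(\x^{(S)}\in\cE)\geq1-q$.
\item If $f$ recovers some $\x\in\cE$, then the row space of $A$ contains a unit vector $\vv$ with
\[
\psi(\vv):=\sup_{\z\in C}\ip\vv\z\leq\ip\vv\x .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For each support $T$ choose a number $f_T$ with $P(f(\x^{(T)})<f_T)\leq q\leq P(f(\x^{(T)})\leq f_T)$. Let $S$ maximize $f_T$. Put $C=\{f\leq f_S\}$ and $\cE=\{f\geq f_S\}$. The first property is then clear.

The set $C$ has positive Lebesgue measure in each coordinate subspace $\R^T$. Its affine hull therefore contains all of these subspaces, so $C$ has nonempty interior. If $f$ recovers $\x\in\cE$, then $\x+\ker A$ contains no point of $C$ other than possibly $\x$. As $\ker A\neq\{0\}$, this affine space misses the interior of $C$. Let $\vv$ be the unit normal of a separating hyperplane, directed away from $C$. The functional $\ip{\vv}{\cdot}$ is bounded below on $\x+\ker A$, so $\vv\perp\ker A$.
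\end{proof}

We write $D(\z)=\dist(\z,C)$. This function is convex and $1$-Lipschitz, however irregular $f$ may be. For all $\z$ and all unit vectors $\vv$,
\begin{equation}
\ip\vv\z\leq\psi(\vv)+D(\z). \label{eq:psiD}
\end{equation}

\subsubsection{A vector that is not recovered}

Fix $\alpha<\alpha_s(\beta)$, and write $a=a_{\htheta}$ and $b=b_{\htheta}$.

\medskip\noindent\emph{Step 1: perturbing the optimal pair.} By (\ref{eq:mequal}), the pair $(a,b)$ has $m_3=m_2$ and $m_1^2/m_2=\alpha_s$. For $0<\epsilon<1$ and $R>0$ put
\[
\hat b=(1-\epsilon)b+\epsilon Eb,\qquad \hat a=a_+-R'\tanh(a_-/R),
\]
where $R'$ is chosen so that $E\hat a=Ea$. Replacing $b$ by $\hat b$ changes $m_3-m_2$ by
\[
(1-\beta)\big((1-\epsilon)^2-1\big)\big(E(b')^2-\Var b\big).
\]
This is negative, since the Gaussian Poincar\'e inequality is strict for the non-affine function $b$. As $R\to\infty$ we have $R'/R\to1$, and $\hat a\to a$, $\hat a'\to a'$ in Gaussian $L^2$. We may thus fix first a small $\epsilon$ and then a large $R$ so that $(\hat a,\hat b)$ satisfies the hypotheses of Lemma \ref{lem:null}.

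The function $\hat a$ is bounded below and has positive derivative outside a finite set. Also $\hat b\geq\epsilon Eb>0$. Property (\ref{eq:cross}) remains true for $\hat a-\rho b$.

\medskip\noindent\emph{Step 2: the block law and the constants.} Choose $L>0$ so large that $\rho(L+1)\geq1$ and $\hat a+L\rho\hat b\geq0$. Put
\[
\xi=\hat a+L\rho\hat b,\qquad \zeta=\rho b+L\rho\hat b,\qquad \mu=E\xi=E\zeta=(L+1)\rho Eb,\qquad \kappa=\frac{\epsilon}{1+L(1-\epsilon)}\in(0,1).
\]
Comparing the means and the coefficients of $b-Eb$ shows that
\begin{equation}
(L+1)\rho\hat b=(1-\kappa)\zeta+\kappa\mu. \label{eq:shrink}
\end{equation}
Let $p_1=L/(L+1)$, $p_0=1/(\rho(L+1))$ and $s_0=E(\xi-\mu)_+>0$. Choose $\Lambda>0$ with $E(|g|-\Lambda)_+^2\leq(1-\alpha)/16$, and set
\[
s=\frac{s_0\min(p_0,p_1)}{\Lambda},\qquad \gamma=\frac{s\sqrt{1-\alpha}}8,\qquad \delta=\frac{\kappa\gamma}4 .
\]
All of these choices depend only on $\alpha$ and $\beta$.

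Let $\nu$ be the law of $\xi(H)$. It lives on $\R_+^d$ and has a density. Let $\ell$ be the Lipschitz constant of $\xi$. Given a penalty $f$, take $S,C,\cE$ from Lemma \ref{lem:level} with $q=\exp(-\delta^2N/2\ell^2)$. For every support $T$, the $\ell$-Lipschitz function $\h\mapsto D(\1_T\circ\xi(\h))$ vanishes with probability at least $q$. By concentration its mean is at most $\delta\sqrt N$.

Put $\p=p_1\1_S+p_0\1_{S^c}$. Its $n$ block values lie in $[0,1]$ and add up to $k$. Hence $\p$ is a convex combination of indicators of supports, and the convexity of $D$ gives
\begin{equation}
ED(\p\circ\xi(\h))\leq\delta\sqrt N. \label{eq:Dxi}
\end{equation}

\medskip\noindent\emph{Step 3: convex order.} Call a random variable $e$ \emph{dominated} if $E\varphi(e)\leq E\varphi(\xi(g))$ for all convex Lipschitz functions $\varphi$. Replacing the coordinates in (\ref{eq:Dxi}) one at a time, we obtain
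\begin{equation}
ED(\p\circ\e)\leq\delta\sqrt N\quad\mbox{whenever $\e$ has independent dominated entries.} \label{eq:De}
\end{equation}
We need two examples.

First, $\zeta(g)$ is dominated, by the cut criterion of Karlin and Novikoff \cite{KN}. Explicitly, $\zeta$ is nondecreasing and $\xi-\zeta=\hat a-\rho b$ satisfies (\ref{eq:cross}). So, with $\varphi'$ the right derivative,
\[
E\varphi(\xi)-E\varphi(\zeta)\geq E\Big[\big(\varphi'(\zeta(g))-\varphi'(\zeta(-\htheta))\big)\big(\xi(g)-\zeta(g)\big)\Big]\geq0 .
\]

Second, every $e$ with mean $\mu$ and values in $I=[\mu-s_0,\mu+s_0]$ is dominated. Let $l$ be the affine function that agrees with $\varphi$ at the endpoints of $I$. Then $E\varphi(e)\leq l(\mu)$. The conditional means of $\xi(g)$ on $\{\xi>\mu\}$ and on $\{\xi\leq\mu\}$ are at distance at least $s_0$ from $\mu$, and $\varphi\geq l$ at such points. Jensen's inequality thus gives $E\varphi(\xi)\geq l(\mu)$.

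\medskip\noindent\emph{Step 4: room around the point $\mu\p$.} Consider the deterministic closed set
\[
\cB=\big\{\vv:\ \|\vv\|=1,\ \ \psi(\vv)\leq\ip\vv{\mu\p}+\gamma\sqrt N\big\}.
\]
Let $\h^\Lambda$ be $\h$ with its entries clipped to $[-\Lambda,\Lambda]$. The vector $\mu\p+s\h^\Lambda$ has the form $\p\circ\e$ with entries $e_j$ as in the second example. Hence $ED(\mu\p+s\h^\Lambda)\leq\delta\sqrt N$. For $\vv\in\cB$, (\ref{eq:psiD}) gives $s\ip\vv{\h^\Lambda}\leq\gamma\sqrt N+D(\mu\p+s\h^\Lambda)$. If $\cB$ is nonempty, we conclude that
\[
\omega(\cB)\leq\frac{\gamma+\delta}{s}\sqrt N+E\|\h-\h^\Lambda\|\leq\frac12\sqrt{(1-\alpha)N}.
\]
By Theorem \ref{thm:gordon}, w.o.p.\ the row space of $A$ misses $\cB$.

\medskip\noindent\emph{Step 5: the contradiction.} Couple $\h$ with $A$ by Lemma \ref{lem:null}, applied to $(\hat a,\hat b)$, $S$ and $\delta$. Put
\[
\x=\1_S\circ\xi(\h)\in\Sigma,\qquad \w=-\1_S\circ\hat a(\h)+\1_{S^c}\circ\hat b(\h),\qquad \z=\p\circ\zeta(\h).
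\]
The vector $\x+\w$ equals $L\rho\hat b(\h)$ on $S$ and $\hat b(\h)$ on $S^c$. By (\ref{eq:shrink}),
\[
\x+\w=(1-\kappa)\z+\kappa\mu\p .
\]
Each of the following events holds w.o.p., and hence so does their intersection:
\begin{itemize}
\item $\x\in\cE$, by Lemma \ref{lem:level}, because $\x$ has exactly the law of $\x^{(S)}$;
\item $\dist(\w,\ker A)\leq\delta\sqrt N$, by Lemma \ref{lem:null};
\item $D(\z)\leq2\delta\sqrt N$, by (\ref{eq:De}) and concentration;
\item the row space of $A$ misses $\cB$, by Step 4.
\end{itemize}
Suppose that all four events occur and that $f$ recovers $\x$. The vector $\vv$ of Lemma \ref{lem:level} is orthogonal to $\ker A$, lies outside $\cB$, and has finite $\psi(\vv)$. Using (\ref{eq:psiD}), we get
\begin{align*}
\psi(\vv)\leq\ip\vv\x&\leq(1-\kappa)\ip\vv\z+\kappa\ip\vv{\mu\p}+\delta\sqrt N\\
&\leq(1-\kappa)\big(\psi(\vv)+2\delta\sqrt N\big)+\kappa\big(\psi(\vv)-\gamma\sqrt N\big)+\delta\sqrt N\ \leq\ \psi(\vv)-\delta\sqrt N.
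\end{align*}
This is impossible, so $\x$ is not recovered. We record the outcome.

\begin{theorem}[Strong threshold; lower bound for all penalties]
\label{thm:barrier}
Let $\alpha<\alpha_s(\beta)$. There are $c_0>0$ and $N_0$, depending only on $\alpha$ and $\beta$, such that the following holds for every block length $d$, every $N\geq N_0$ and every penalty $f$. With probability at least $1-e^{-c_0N}$, some positive $k$-block-sparse vector is {\bf not} recovered by (\ref{eq:gen}).
\end{theorem}
\begin{proof}
Steps 1--5 produce such a vector. None of the four probability bounds in Step 5 depends on $f$ or $d$.
\end{proof}

\noindent{\bf Remark.} By a union bound, it does not help to choose $f$ from a list of $e^{c_0N/2}$ penalties after seeing $A$.

\medskip\noindent{\bf Remark.} The obstruction is not a lack of information. The difference of two nonnegative vectors with supports $S,S'$ lies in a cone that is unconstrained on $S\cap S'$, has fixed signs on $S\triangle S'$, and is zero elsewhere. The unit vectors of this cone have squared width at most $kd$. By Theorem \ref{thm:gordon}, w.o.p.\ $A$ is injective on $\Sigma$ once $\sqrt\alpha>\sqrt\beta+2\sqrt{(\log2)/d}$, whereas $\alpha_s(\beta)>\beta$.

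\subsection{$d\to\infty$ -- strong threshold}
\label{sec:limit}

For long blocks the two preceding theorems match, and Lemma \ref{lem:null} also determines the threshold of (\ref{eq:l2l1}). Say that a program has \emph{limiting strong threshold} $\bar\alpha$ if the following holds for each $\alpha\neq\bar\alpha$ and each sufficiently large fixed $d$: w.o.p.\ the program recovers all of $\Sigma$ if $\alpha>\bar\alpha$, and w.o.p.\ it does not if $\alpha<\bar\alpha$.

\begin{corollary}[$d\to\infty$]
\label{cor:limit}
Let $0<\beta<1$.
\begin{enumerate}
\item The smallest limiting strong threshold over all penalties is $\alpha_s(\beta)$, and $f_*$ attains it.
\item The limiting strong threshold of (\ref{eq:l1}) is $\alpha_1(\beta)$. It equals $\alpha_s(\beta)$ if and only if $\beta\geq1/2$.
\item The limiting strong threshold of (\ref{eq:l2l1}) is
\[
\Psi(0)=\begin{cases}\beta(5-4\beta)/2,&\beta\leq1/2,\\ (1+\beta)/2,&\beta\geq1/2.\end{cases}
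\]
It is strictly larger than $\alpha_s(\beta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 combines Theorems \ref{thm:sorted} and \ref{thm:barrier}.

In part 2, success follows from (\ref{eq:suff}) with $\cU=\{\theta\1\}$, and failure from Theorem \ref{thm:l1}. If $\beta\geq1/2$, then $c=0$ and the definitions of $\alpha_s$ and $\alpha_1$ coincide. If $\beta<1/2$ and $ct>\theta$, then $\beta(t+u)^2+(1-\beta)(t-u)^2$ is strictly smaller at $u=ct$ than at $u=\theta$. Hence $\alpha_s<\alpha_1$ in that case.

In part 3 the strict inequality is (\ref{eq:closed}). Take $c'\in(c,1)$ close to $c$. The set $\cU=\{U\geq0:\|U\|\leq c'\sqrt{d/2}\}$ gives a positive multiple of the objective in (\ref{eq:l2l1}), and
\[
d\,\Delta(\cU)\leq\beta\Big(d+c'\sqrt{2d}\,E\chi+\frac{c'^2d}2\Big)+(1-\beta)E\big(\chi-c'\sqrt{d/2}\big)_+^2 .
\]
We have $\chi/\sqrt d\to1/\sqrt2$ in $L^2$. So the right side, divided by $d$, tends to $\beta(1+c'+c'^2/2)+(1-\beta)(1-c')^2/2$. At $c'=c$ this equals $\Psi(0)$. Thus (\ref{eq:suff}) gives success for $\alpha>\Psi(0)$.

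Now let $\alpha<\Psi(0)$. The pair $a(t)=t+c't_+$, $b(t)=(1-c')t_+$ has $m_3=m_2$. By (\ref{eq:mequal}) it also has $m_1^2/m_2>\alpha$ when $c'$ is close to $c$. Fix a support $S$, take $\h$ and $\w=\w(\h)$ from Lemma \ref{lem:null}, and put
\[
\x=\1_S\circ(\h_++\epsilon\1),\qquad J=\sum_{i\in S}\frac{\ip{X_i}{W_i}}{\|X_i\|}+\sum_{i\notin S}\|W_i\| .
\]
Treating the event $H_i\leq0$ separately, we find
\[
\limsup_{\epsilon\to0}\ EJ/n\leq-(c'-1+2\beta)E\chi+2^{-d}\sqrt d,
\]
which is negative for large $d$. Fix such a $d$ and a small $\epsilon>0$. The terms of $J$ are independent and bounded in absolute value by $2\|H_i\|$. Hence w.o.p.\ $J\leq-\gamma n$, for some $\gamma>0$ that does not depend on the $\delta$ of Lemma \ref{lem:null}.

Suppose that $\x$ solves (\ref{eq:l2l1}). By the optimality conditions, the row space contains a vector $\vv=\vv'+\vv''$, where $\vv'$ is a subgradient of the objective at $\x$ and $\vv''$ lies in the cone $\mathcal K$ of nonpositive vectors vanishing on $S$. Since $\w\geq0$ on $S^c$, w.o.p.
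\[
-\delta\sqrt N\|\vv\|\leq\ip\vv\w\leq J\leq-\gamma n .
\]
As $\|\vv'\|\leq\sqrt n$, the unit vector $\vv/\|\vv\|$ is within $\delta'=\delta\sqrt d/\gamma$ of $\mathcal K$. The set of all such unit vectors has width at most $(\sqrt{(1-\beta)/2}+\delta')\sqrt N$. But $\alpha<(1+\beta)/2$, that is, $(1-\beta)/2<1-\alpha$. For small $\delta$, Theorem \ref{thm:gordon} shows that w.o.p.\ the row space misses this set. So w.o.p.\ $\x$ is not recovered.
\end{proof}

\subsection{Numerical values}

Table \ref{tab:values} evaluates the formulas above. At $\beta=0.1$ and $\beta=0.25$, the optimal penalty saves about a tenth of the measurements that (\ref{eq:l2l1}) needs for uniform recovery. Already at $\beta=0.25$, the program (\ref{eq:l2l1}) is worse in the strong sense than (\ref{eq:l1}), which makes no use of the blocks.

\begin{table}[htb]
\centering
\begin{tabular}{l|cccc}
$\beta$ & 0.10 & 0.25 & 0.50 & 0.75\\ \hline
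weak threshold of (\ref{eq:l2l1}) \cite{Sto13} & 0.145 & 0.344 & 0.625 & 0.844\\
strong threshold of (\ref{eq:l2l1}) & 0.230 & 0.500 & 0.750 & 0.875\\
strong threshold of (\ref{eq:l1}) on $\Sigma$ & 0.265 & 0.469 & 0.696 & 0.864\\
optimal strong threshold $\alpha_s$ & 0.208 & 0.450 & 0.696 & 0.864\\ \hline
weight floor $\htheta$ & 0.486 & 0.442 & 0.276 & 0.115
\end{tabular}
\caption{Thresholds in the limit $d\to\infty$.}
\label{tab:values}
\end{table}

\section{Performance analysis of (\ref{eq:gen}) -- weak threshold}
\label{sec:weak}

For a vector fixed in advance the answer is different: nothing improves on (\ref{eq:l2l1}). We use Lemma \ref{lem:level} again, with another block law. Fix $d$, a value $\alpha<\alpha_w(\beta,d)$, and $\epsilon>0$ with $\sqrt{1-\alpha_w}+4\epsilon<\sqrt{1-\alpha}$.

\medskip\noindent\emph{The block law.} Let $\tau>0$ be the minimizer in (\ref{eq:alphaw}). Put $B(H)=(\chi-\tau)_+H_+/\chi$, with the convention $0/0=0$. Stationarity says that $\tau=\rho E\|B\|$. For $R\geq\tau$ let
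\[
p(H)=\min(\|B(H)\|/R,\,1),\qquad \bar p=1-\rho Ep(H)\in[0,1].
\]
Then $R(1-\bar p)\uparrow\tau$ as $R\to\infty$. Let $U$ be a random unit vector in $\R_+^d$ whose law is that of $H_+/\chi$ under the weight $p(H)/Ep(H)$. Let $V$ be independent of $U$ and uniform on $[0,\sqrt R]^d$. We take for $\nu$ the law of $RU+V$. It has a density and lives in a centered ball of diameter $R_1=2(R+\sqrt{Rd})$.

Given a penalty $f$, apply Lemma \ref{lem:level} with $q=1/2$. For a convex set $C$ and a vector $\x$ with independent blocks, each confined to a set of diameter $R_1$, Talagrand's convex distance inequality \cite{Tal} gives
\[
P(\x\in C)\,E\exp\big(\dist(\x,C)^2/4R_1^2\big)\leq1 .
\]
Hence $ED(\x^{(T)})\leq2R_1$ for every support $T$. By adding or deleting blocks, we get for an arbitrary set $T$ of blocks
\begin{equation}
ED(\x^{(T)})\leq R_1\Big(2+\sqrt{\big||T|-k\big|}\Big). \label{eq:tal}
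\end{equation}

\medskip\noindent\emph{An average of block-sparse vectors.} Take independent copies $U_i,V_i,H_i$ for $1\leq i\leq n$. Let $\x$ have the blocks $RU_i+V_i$ on $S$ and zero blocks elsewhere. Let $V_i'$ be obtained from $V_i+H_i$ by replacing each entry with its distance to $2\sqrt R\,\mathbb Z$. This reflection makes $V_i'$ again uniform on $[0,\sqrt R]^d$. Define $\z$ by $Z_i=p_iY_i$, where
\[
(p_i,Y_i)=\begin{cases}\big(\bar p,\ RU_i+V_i'\big),&i\in S,\\[2pt] \big(p(H_i),\ R(H_i)_+/\|(H_i)_+\|+V_i\big),&i\notin S.\end{cases}
\]
Given all these variables, put each $i$ into a random set $T$ independently with probability $p_i$. Then $\z$ is the conditional mean of the vector with blocks $1_{\{i\in T\}}Y_i$. Given $T$ alone, that vector has the law of $\x^{(T)}$, by the definition of $U$. The events $\{i\in T\}$ are independent, and $E|T|=k\bar p+(n-k)Ep(H)=k$. Jensen's inequality and (\ref{eq:tal}) now give
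\begin{equation}
ED(\z)\leq R_1(2+n^{1/4}). \label{eq:Dz}
\end{equation}

Define $\w$ by $W_i=H_i-\tau U_i$ for $i\in S$ and $W_i=B(H_i)$ for $i\notin S$. We claim that $Z_i-X_i\to W_i$ in $L^2$ as $R\to\infty$. For $i\in S$,
\[
Z_i-X_i=(V_i'-V_i)-R(1-\bar p)U_i-(1-\bar p)V_i' .
\]
The first term has norm at most $\|H_i\|$ and equals $H_i$ with probability tending to one. The last term has norm at most $\tau\sqrt{d/R}$. For $i\notin S$, we have $\|Z_i-B(H_i)\|\leq(\|B(H_i)\|-R)_++\|B(H_i)\|\sqrt{d/R}$. This proves the claim.

We can therefore fix $R$, independently of $n$ and $f$, so that $E\|\z-\x-\w\|\leq\epsilon\sqrt N$. By (\ref{eq:Dz}), $ED(\x+\w)\leq2\epsilon\sqrt N$ for large $n$. Since $P(\x\in\cE)\geq1/2$, we can fix values of $(U_i,V_i)_{i\in S}$ for which $\x\in\cE$ and $E_\h D(\x+\w)\leq4\epsilon\sqrt N$. From now on $\x$ is deterministic.

\medskip\noindent\emph{The width.} Let $\cB=\{\vv:\|\vv\|=1,\ \psi(\vv)\leq\ip\vv\x\}$. For $\vv\in\cB$, (\ref{eq:psiD}) gives $\ip\vv\w\leq D(\x+\w)$, and so $\ip\vv\h\leq\|\h-\w\|+D(\x+\w)$. From $\ip HB=\|B\|^2+\tau\|B\|$ and $\tau=\rho E\|B\|$ we compute
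\[
E\|\h-\w\|^2=k\tau^2+(n-k)\big(d-E\|B\|^2-2\tau E\|B\|\big)=(1-\alpha_w)N .
\]
Thus $\cB$ is empty or $\omega(\cB)\leq(\sqrt{1-\alpha_w}+4\epsilon)\sqrt N$. This leads to our last result.

\begin{theorem}[Weak threshold; optimality of (\ref{eq:l2l1})]
\label{thm:weak}
Fix $d\geq1$ and $\alpha<\alpha_w(\beta,d)$. There are $c_0>0$ and $N_0$ such that, for every $N\geq N_0$ and every penalty $f$, some deterministic $\x\in\Sigma$ is recovered by (\ref{eq:gen}) with probability at most $e^{-c_0N}$.
\end{theorem}
\begin{proof}
Take the vector $\x$ constructed above. If $f$ recovers it, then the row space of $A$ meets $\cB$, by Lemma \ref{lem:level}. By the width bound, the choice of $\epsilon$ and Theorem \ref{thm:gordon}, this event has exponentially small probability, uniformly in $f$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We asked which convex objective is best for block-sparse positive vectors, and found that the answer depends on the guarantee required. If each fixed vector is to be recovered with high probability, the program of \cite{Sto13} cannot be improved at any block length. If one matrix is to serve for all vectors, then for long blocks the Euclidean norm should be replaced by the sorted norm in (\ref{eq:fstar}). That norm becomes the plain $\ell_1$ norm at $\beta=1/2$, and no penalty has a lower limiting threshold.

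For a fixed $d$ we have located the optimal strong threshold only within the interval $[\alpha_s,\alpha_s+O(d^{-1/2})]$, and its exact value remains open. Our proofs are for Gaussian matrices. The lower bounds concern penalties chosen in advance, so they do not restrict reweighting schemes or other methods that adapt the objective to $A$ and $\y$.

\end{document}
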